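\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ran}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the redundancy threshold for stable recovery of local frame operators in random fusion frame systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fusion Riesz basis, K\"ohldorfer and Balazs showed that the local frames of a fusion frame system are Parseval whenever the global frame operator equals the fusion frame operator. We study how much redundancy this conclusion tolerates.

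Take a fixed number $N\ge3$ of independent, uniformly random subspaces of $\C^n$ with unit weights and dimensions $\lceil t_jn\rceil$, where $0<t_j<1$ and $R=\sum_jt_j>1$. We prove that, with probability tending to one, the conclusion is stable in operator norm with a constant independent of $n$ if and only if $R<2$ and $t_i+t_j<1$ for all $i\ne j$. The stability constant is $O(1/\log n)$ for $R=2$ and $O(n^{-\log(R-1)/\log(N-1)})$ for $R>2$. For equal dimensions and fixed $R>2$, this exponent is asymptotically optimal as $N\to\infty$. Under the same condition on pairs, we also construct explicit infinite-dimensional fusion frames for which the exact conclusion holds if and only if $R<2$.
\end{abstract}

\section{Introduction}

A frame spreads a vector over a redundant family of coefficients, from which the vector can be recovered stably \cite{Chr}. If the coefficients are collected by several devices, each of which sees only a subspace, the appropriate model is a \emph{fusion frame system} \cite{CK,CKL}. Its ingredients are a fusion frame $V$, a local frame for every subspace, and the global frame $v\varphi$ formed by all local vectors.

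K\"ohldorfer and Balazs \cite{KB} factor the operators of the global frame through block diagonal operators, and use this to transfer properties between these levels. Parseval local frames always give equal frame operators, $S_{v\varphi}=S_V$. The last result of their paper, \cite[Corollary 4.12]{KB}, is a converse: if $V$ is a fusion Riesz basis, then $S_{v\varphi}=S_V$ forces all local frames to be Parseval. Since a fusion Riesz basis has no redundancy, it is natural to ask how far this hypothesis can be relaxed.

In finite dimensions, the exact converse amounts to the linear independence of the spaces of operators on the individual subspaces. This is also the criterion for a positive operator valued measure to be extreme \cite{Arv,DLP}, and the dimensions that admit it are studied in \cite{HP,Sch}. With $N$ subspaces it can hold up to redundancy $\sqrt N$. For one-dimensional subspaces there are quantitative versions in the Hilbert--Schmidt norm \cite{CPT,BCMV}. Frame bounds, however, are measured in operator norm, and a statement that is meant to survive in high dimension needs a constant independent of the dimension. Random fusion frames are well behaved in other respects \cite{Bod}, but we know of no earlier work that decides when they have such a constant.

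In this paper we show that the threshold is redundancy two. For a fixed number of random subspaces of $\C^n$ with dimensions proportional to $n$, a dimension-free converse holds exactly when the relative dimensions sum to less than two and any two of them sum to less than one (Theorem \ref{thm:random}). At redundancy two the constant decays at least logarithmically, and above two at least like an explicit power of $n$. For many subspaces of equal dimension, we show that this power is nearly the right one. Thus there are parameters for which almost every fusion frame satisfies the exact converse and some satisfy it stably, while the typical one is unstable (Example \ref{ex}). Finally, in an explicit infinite-dimensional counterpart of the random model, the exact converse itself breaks down at redundancy two (Theorem \ref{thm:tree}).

\section{Preliminaries}

All Hilbert spaces are complex and separable. We write $\pi_V$ for the orthogonal projection onto a closed subspace $V$, $\Ran(T)$ for the range of $T$, and $\I$ for an identity operator. An operator on $V$ is extended by zero to $V^\perp$. For an $M\times M$ matrix $X$ we put $\tr X=M^{-1}\Tr X$ and $\|X\|_2=(\tr X^*X)^{1/2}$, while $\|X\|$ is the operator norm. Error terms $O(\cdot)$ in matrix identities refer to the operator norm. Random subspaces, projections and isometries are called \emph{uniform} if their distribution is unitarily invariant. The constants $c,C>0$ may change from line to line.

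We fix
\[
N\ge3,\qquad t=(t_1,\dots,t_N)\in(0,1)^N,\qquad R=\sum_{j=1}^Nt_j>1,
\]
and call $R$ the \emph{redundancy}. Some results also require
\begin{equation}\label{pair}
t_i+t_j<1\qquad(i\ne j).
\end{equation}
For $n\in\mathbb N$ we set $d_j=\lceil t_jn\rceil$ and $M=\sum_jd_j$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$ with $N$ and $t$ fixed. For $R>2$ we abbreviate
\[
\beta=\frac{\log(R-1)}{\log(N-1)}.
\]

\subsection{Fusion Frame Theory}

We use unit weights $v_j=1$ throughout. A family $V=(V_j)_{j=1}^N$ of closed subspaces of $\Hi$ is a \emph{fusion frame} if $S_V=\sum_j\pi_{V_j}$ is invertible. A family has \emph{lower Riesz bound} $\alpha>0$ if
\[
\Big\|\sum_jf_j\Big\|^2\ge\alpha\sum_j\|f_j\|^2\qquad(f_j\in V_j).
\]
A fusion frame with a lower Riesz bound is a \emph{fusion Riesz basis}.

Let $\varphi^{(j)}$ be a frame for $V_j$ with frame operator $S_{\varphi^{(j)}}$. It is \emph{Parseval} if $S_{\varphi^{(j)}}=\I_{V_j}$. The global frame has frame operator $S_{v\varphi}=\sum_jS_{\varphi^{(j)}}$, see \cite[Proposition 4.2]{KB}. Hence
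\begin{equation}\label{diff}
S_{v\varphi}-S_V=\sum_jX_j,\qquad X_j=S_{\varphi^{(j)}}-\I_{V_j}.
\end{equation}
We define the \emph{stability constant} of $V$ by
\[
\gamma(V)=\inf\Big\{\Big\|\sum_jX_j\Big\|:\ X_j=X_j^*\in\mathcal B(V_j),\ \max_j\|X_j\|=1\Big\}.
\]
Every self-adjoint $X_j$ with $\|X_j\|<1$ occurs in \eqref{diff}: apply $(\I_{V_j}+X_j)^{1/2}$ to an orthonormal basis of $V_j$. Therefore $\gamma(V)$ is the largest constant for which
\begin{equation}\label{stab}
\gamma(V)\,\max_j\|S_{\varphi^{(j)}}-\I_{V_j}\|\le\|S_{v\varphi}-S_V\|
\end{equation}
holds for all local frames. For the same reason, $S_{v\varphi}=S_V$ forces Parseval local frames if and only if $\sum_jX_j=0$ has only the trivial self-adjoint solution.

\begin{remark}
For arbitrary $V$, \cite[Corollary 4.12 (1)]{KB} also asserts that $S_{v\varphi}=S_V$ makes $\bigoplus_jX_j$ vanish on the range of the analysis operator $f\mapsto(\pi_{V_j}f)_j$. In general only its compression to that range vanishes, as $V_1=V_2=\C$ and $X_1=-X_2=1/2$ show. The statement for fusion Riesz bases is not affected.
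\end{remark}

\subsection{Random Matrix Theory}

A \emph{Gaussian matrix} has independent, identically distributed, centered complex Gaussian entries. We use the semicircle law, concentration of measure on spheres and unitary groups, and the usual bounds for the extreme singular values of rectangular Gaussian matrices \cite{AGZ,Mec,Ver}. We also need the following two results on matrix coefficients.

\begin{theorem}\label{HT}
Let $\Gamma_\nu$ be finitely many independent $d\times d$ Gaussian matrices with entries of variance $1/d$, and let $S=\sum_\nu a_\nu\otimes\Gamma_\nu$.
\begin{itemize}
\item[(a)] \cite{HT} Let the $a_\nu$ be fixed rectangular matrices with $\sum a_\nu^*a_\nu=\I$ and $\|\sum a_\nu a_\nu^*\|\le\rho<1$. Then $\liminf_{d\to\infty}\min_{\|x\|=1}\|Sx\|\ge1-\sqrt\rho$ almost surely.
\item[(b)] \cite{HT}, \cite[Corollary 4.5]{Pis} If the $a_\nu$ are $m\times m$ matrices, then, with an absolute constant $C$,
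\[
\E\|S\|\le C\Big(1+\sqrt{\tfrac{1+\log m}{d}}\Big)\max\Big\{\Big\|\sum a_\nu^*a_\nu\Big\|,\Big\|\sum a_\nu a_\nu^*\Big\|\Big\}^{1/2}.
\]
\end{itemize}
\end{theorem}

The next estimates are standard.

\begin{lemma}\label{conc}
Let $A:\C^p\to\C^m$ be a uniform isometry and $x\ge0$. Let $T,T'$ be fixed operators of norm at most $1$ defined on $\C^m$, where $T$ maps into $\C^m$. With probability at least $1-Ce^{-x}$,
\[
\|A^*TA-\tr(T)\I\|\le C\sqrt{\frac{p+x}{m}},\qquad\|T'A\|\le C\sqrt{\frac{p+\rank T'+x}{m}},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
On the unit sphere of $\C^m$, the functions $\langle Ty,y\rangle$ and $\|T'y\|$ are $2$-Lipschitz. The first has mean $\tr T$, and the second has mean at most $(\rank T'/m)^{1/2}$. Apply concentration to $y=Az$, and take a union bound over $z$ in a $\frac14$-net of the unit sphere of $\C^p$ with at most $9^{2p}$ points.
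\end{proof}

\section{Block diagonal operators and their compressions}

By \eqref{diff}, our task is to recover the blocks of $\bigoplus_jX_j$ from the sum $\sum_jX_j$. In this section we prove the required operator estimates.

\subsection{Recovering the blocks below redundancy two}

The first result replaces the Riesz property of $V$ by that of two auxiliary families in a larger space. For $m=1$ and $E_j=\C$ it covers fusion Riesz bases. The general case $m=1$ is the splitting argument behind Kruskal-type conditions for Khatri--Rao products, see \cite{DeL}. We need $m>1$ to reach the threshold for every $t$.

\begin{proposition}\label{crit}
Fix $i$. Let $E_1,\dots,E_N$ be subspaces of $\C^m$, let $\xi\in E_i$ be a unit vector, and put
\[
F_i=E_i^\perp\oplus\C\xi,\qquad F_j=E_j^\perp\quad(j\ne i).
\]
If $(V_j\otimes E_j)_j$ and $(V_j\otimes F_j)_j$ have lower Riesz bound $\alpha$ in $\Hi\otimes\C^m$, then $\alpha\|X_i\|\le\|\sum_jX_j\|$ for all $X_j\in\mathcal B(V_j)$.
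\end{proposition}

\begin{proof}
Define $\Lambda_E:\Hi\otimes\C^m\to V_i$ by $\Lambda_E(\sum_jf_j)=(\I\otimes\xi^*)f_i$ for $f_j\in V_j\otimes E_j$, and by zero on the orthogonal complement of these sums. Define $\Lambda_F$ likewise. Both operators have norm at most $\alpha^{-1/2}$.

For $j\ne i$ we have $\Lambda_E(X_j\otimes\pi_{E_j})=0$ and $(X_j\otimes\pi_{F_j})\Lambda_F^*=0$, so $\Lambda_E(X_j\otimes\I)\Lambda_F^*=0$. For $j=i$ write $\I=\pi_{E_i\ominus\C\xi}+\pi_{F_i\ominus\C\xi}+\xi\xi^*$. The first two terms are annihilated in the same way, and the third contributes $X_i$. Thus
\[
X_i=\Lambda_E\Big(\sum_jX_j\otimes\I\Big)\Lambda_F^*.\qedhere
\]
\end{proof}

We will choose the $E_j$ generically, of about half the dimension of $\C^m$. The next lemma, which starts from a standard incidence count, is where the number two enters.

\begin{lemma}\label{generic}
Assume $R<2$ and \eqref{pair}, and let $k$ be large enough. Then independent uniform subspaces $E_1,\dots,E_N$ of $\C^{2k}$, of dimensions at most $k+1$, almost surely satisfy
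\begin{equation}\label{slope}
\sum_jt_j\dim(E_j\cap U)<\dim U\qquad\text{for every subspace }U\ne\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda<1$ with $R\le2\lambda$ and $t_i+t_j\le\lambda$ for $i\ne j$. We first observe that $\sum t_j^2\le\lambda^2$. Let $t_1$ be the largest entry. If $t_1\le\lambda/2$, then $\sum t_j^2\le t_1R\le\lambda^2$. Otherwise
\[
\sum_jt_j^2\le t_1^2+(\lambda-t_1)(2\lambda-t_1)=\lambda^2+(2t_1-\lambda)(t_1-\lambda)\le\lambda^2.
\]
Next we claim that, for $1\le w\le k$ and $x\in[0,1]^N$,
\begin{equation}\label{aux}
(k-w)\sum_jx_j+w\sum_jx_j^2\le2k-w+N\quad\Longrightarrow\quad\sum_jt_jx_j\le\lambda\Big(1+\frac Nk\Big).
\end{equation}
Put $z=\lambda^{-1}\sum t_jx_j$ and suppose $z>1$. If $\sum x_j\le2$, then $\sum t_jx_j$ is at most the sum of the two largest $t_j$, contrary to $z>1$. So $\sum x_j>2$, and the same bound applied to $2x/\sum x_j$ gives $\sum x_j\ge2z$. By Cauchy--Schwarz, $\sum x_j^2\ge z^2\ge z$. The hypothesis of \eqref{aux} now yields $z(2k-w)\le2k-w+N$, which proves the claim.

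By enlarging the subspaces we may assume $\dim E_j=k+1$. For a subspace $U$ put
\[
u=\dim U,\qquad e_j=\dim(E_j\cap U),\qquad f_j=\operatorname{codim}(E_j+U)=k-1-u+e_j.
\]
For fixed $U$, the subspaces $E_j$ with a given value of $e_j$ form a locally closed set of codimension $e_jf_j$ in the Grassmannian. The subspace $U$ varies in a Grassmannian of dimension $u(2k-u)$. Hence, for $(E_j)$ outside a proper algebraic subset, every $U$ satisfies
\begin{equation}\label{count}
\sum_je_jf_j\le u(2k-u).
\end{equation}

If $1\le u\le k$, then \eqref{count} implies the hypothesis of \eqref{aux} with $w=u$ and $x_j=e_j/u$. Thus $\sum t_je_j\le\lambda(1+N/k)u$.

If $u>k$, put $w=2k-u$, so that $0\le f_j\le w$ and $e_j=f_j+k-w+1$. For $w\ge1$, \eqref{count} implies the hypothesis of \eqref{aux} with $x_j=f_j/w$. Thus $\sum t_jf_j\le\lambda(w+N)$, which is also true for $w=0$. It follows that
\[
\sum_jt_je_j\le\lambda(w+N)+2\lambda(k-w+1)=\lambda(u+N+2).
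\]
In both cases \eqref{slope} holds as soon as $\lambda(1+(N+2)/k)<1$.
\end{proof}

A change of coordinates turns \eqref{slope} into a norm inequality. This is a variant of the scaling argument known from Brascamp--Lieb inequalities \cite{BCCT}, and we include its proof.

\begin{lemma}\label{scale}
If $E_1,\dots,E_N\subseteq\C^m$ satisfy \eqref{slope}, then $\|\sum_jt_j\pi_{gE_j}\|<1$ for some invertible matrix $g$.
\end{lemma}

\begin{proof}
Let $\iota_j$ be an isometry from $\C^{\dim E_j}$ onto $E_j$. On positive definite matrices consider
\[
\Phi(Z)=\Tr Z-\log\det Z+\sum_jt_j\log\det(\iota_j^*Z\iota_j).
\]
Write $Z=Q\operatorname{diag}(z_1,\dots,z_m)Q^*$ with $Q$ unitary and $z_1\le\dots\le z_m$. Fix a unitary $Q_0$, let $U_l$ be the span of its first $l$ columns, and let $J_j$ be the set of those $l$ with $\dim(E_j\cap U_l)>\dim(E_j\cap U_{l-1})$. Column echelon form shows that the minor of $Q_0^*\iota_j$ with rows $J_j$ is nonzero. By the Cauchy--Binet formula, $\det(\iota_j^*Z\iota_j)\ge c\prod_{l\in J_j}z_l$ for all $Q$ in a neighbourhood of $Q_0$. For these $Q$, summation by parts gives
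\[
\Phi(Z)\ge z_m-c_m\log z_m+\sum_{l<m}c_l\log\frac{z_{l+1}}{z_l}-C,\qquad c_l=l-\sum_jt_j\dim(E_j\cap U_l)>0.
\]
Finitely many such neighbourhoods cover the unitary group. So the sublevel sets of $\Phi$ are compact, and $\Phi$ has a minimizer $Z$. It satisfies $\I-Z^{-1}+\sum t_j\iota_j(\iota_j^*Z\iota_j)^{-1}\iota_j^*=0$. Multiplying on both sides by $g=Z^{1/2}$, we obtain $\sum t_j\pi_{gE_j}=\I-Z$.
\end{proof}

We combine the three results in the form needed later.

\begin{proposition}\label{test}
Assume $R<2$ and \eqref{pair}. There are $c>0$, $m\in\mathbb N$ and finitely many families $(W_j)_{j=1}^N$ of subspaces of $\C^m$, all depending only on $t$, with the following properties.
\begin{itemize}
\item[(a)] Each family satisfies $\|\sum_jt_j\pi_{W_j}\|<1$.
\item[(b)] If $(V_j\otimes W_j)_j$ has lower Riesz bound $\alpha$ for each of these families, then $\gamma(V)\ge c\alpha$.
\end{itemize}
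\end{proposition}

\begin{proof}
Let $m=2k$ with $k$ as in Lemma \ref{generic}, and fix $i$. Take independent uniform subspaces $E_j$ with $\dim E_i=k+1$ and $\dim E_j=k$ otherwise, and a uniform unit vector $\xi\in E_i$. The subspaces $F_j$ of Proposition \ref{crit} are then independent and uniform of dimension $k$. So we can fix a realization for which both $(E_j)$ and $(F_j)$ satisfy \eqref{slope}. Lemma \ref{scale} provides invertible $g,h$ such that $(gE_j)$ and $(hF_j)$ satisfy (a). Applying $\I\otimes g^{-1}$ or $\I\otimes h^{-1}$ changes a lower Riesz bound by at most a fixed factor. Doing this for every $i$, we obtain (b) from Proposition \ref{crit}.
\end{proof}

\subsection{Block diagonal operators with small compression}

Let $\D$ be the real vector space of self-adjoint block diagonal operators on $\C^M=\bigoplus_j\C^{d_j}$. Let $P$ be a uniform orthogonal projection of rank $n$ on $\C^M$, and put
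\[
\gamma_P=\min\{\|PXP\|:X\in\D,\ \|X\|=1\},\qquad\tau=1/R,\qquad r=R-1.
\]
Note that $n/M=\tau+O(1/M)$.

To bound $\gamma_P$ from above, we start with a rank one operator in one block and cancel its compression by using all blocks. This leaves a remainder whose rank is $N-1$ times larger and whose norm is about $r$ times smaller. We repeat the step until the rank is comparable to $M$. The way in which we reveal $P$ is a branching block version of the bidiagonalization of Jacobi ensembles \cite{ES}.

\begin{proposition}\label{upper}
There is a constant $C=C(t)$ such that, with high probability, $\gamma_P\le C/\log n$ if $R=2$, and $\gamma_P\le Cn^{-\beta}$ if $R>2$.
\end{proposition}

\begin{proof}
Put $b=N-1$. If $r\ge\sqrt b$, then $R>\sqrt N$ and $\dim\D=\sum d_j^2\ge M^2/N>n^2$, so $\gamma_P=0$. We therefore assume $1\le r<\sqrt b$. For a small constant $\eta=\eta(t)>0$ put
\[
L=\lfloor\log_b(\eta M)\rfloor,\qquad\varepsilon_k=\sqrt{(b^k+\log M)/M}.
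\]
Implied constants depend only on $t$.

Choose $u_0=\I,u_1,\dots,u_b\in\D$ that act as real scalars $u_a(j)$ on the blocks and satisfy $\tr(u_au_{a'})=\delta_{aa'}$. The matrix $(\sqrt{d_j/M}\,u_a(j))_{a,j}$ is orthogonal. Hence $\|u_a\|=O(1)$, and $\sum_au_a(i)u_a(j)=0$ for $i\ne j$. In particular,
\begin{equation}\label{pinch}
\sum_{a=0}^bu_aYu_a\in\D\qquad\text{for every self-adjoint }Y.
\end{equation}

\emph{Step 1: revealing $P$.} We construct isometries $B_0,A_0,B_1,\dots,A_{L-1},B_L$ into $\C^M$ with mutually orthogonal ranges, where $A_k$ and $B_k$ have $b^k$ columns. Let $B_0$ be a fixed unit vector in the first block, and put
\[
\mathcal E_k=\bigoplus_{l<k}\big(\Ran(B_l)\oplus\Ran(A_l)\big),\qquad\mathcal G_k=\mathcal E_k\oplus\Ran(B_k).
\]
Then $\dim\mathcal G_k\le3b^k$. At the start of stage $k$ we have revealed $PB_0,\dots,PB_{k-1}$. The induction hypothesis is that these data determine $\mathcal E_k$ and $B_k$, that $\mathcal E_k$ is invariant under $P$, and that, conditionally on these data, $P|_{\mathcal E_k^\perp}$ is a uniform projection of rank $n-\frac12\dim\mathcal E_k$.

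Now reveal $PB_k$. We use Lemma \ref{conc} with $x=\log M$ a bounded number of times per stage, and stop if one of its estimates fails. The probability of ever stopping is $O(L/M)$. First,
\[
K_k:=B_k^*PB_k=\tau\I+O(\varepsilon_k).
\]
For small $\eta$ and large $n$, the spectrum of $K_k$ therefore lies in a fixed compact subset of $(0,1)$. Then
\[
A_k=(\I-B_kB_k^*)PB_k\,(K_k-K_k^2)^{-1/2}
\]
is an isometry into $\mathcal G_k^\perp$, and
\begin{equation}\label{PA}
PA_k=PB_k\,(K_k^{-1}-\I)^{1/2}.
\end{equation}
Thus $\Ran(B_k)\oplus\Ran(A_k)$ is invariant under $P$, and $P$ has rank $b^k$ on it.

Conjugating $P$ by a unitary $U$ that fixes $\mathcal G_k$ pointwise preserves the earlier data and $K_k$, and replaces $A_k$ by $UA_k$. Hence, given the earlier data and $K_k$, the isometry $A_k$ into $\mathcal G_k^\perp$ is uniform. If $U$ fixes $\mathcal E_{k+1}$ pointwise, it also preserves $PB_k$. Hence $P|_{\mathcal E_{k+1}^\perp}$ is again conditionally uniform.

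The compression of $u_au_{a'}$ to $\mathcal G_k^\perp$ has normalized trace $\delta_{aa'}+O(b^k/M)$. So Lemma \ref{conc} gives
\[
A_k^*u_au_{a'}A_k=\delta_{aa'}\I+O(\varepsilon_k),\qquad\pi_{\mathcal G_k}u_aA_k=O(\varepsilon_k)\qquad(0\le a,a'\le b).
\]
Consequently $\widetilde B=[u_1A_k,\dots,u_bA_k]$ satisfies $\widetilde B^*\widetilde B=\I+O(\varepsilon_k)$ and $\pi_{\mathcal E_{k+1}}\widetilde B=O(\varepsilon_k)$. Let $B_{k+1}$ be the isometry in the polar decomposition of $(\I-\pi_{\mathcal E_{k+1}})\widetilde B$. Then $B_{k+1}=\widetilde B+O(\varepsilon_k)$, and stage $k$ is complete. The implied constants do not grow with $k$, because every stage starts from an exact isometry $B_k$.

\emph{Step 2: cancellation.} By \eqref{pinch}, the operators
\[
Y_0=B_0B_0^*,\qquad Y_{k+1}=\sum_{a=0}^bu_aA_kA_k^*u_a=A_kA_k^*+B_{k+1}B_{k+1}^*+O(\varepsilon_k)
\]
belong to $\D$. Since $\tau^{-1}-1=r$, \eqref{PA} yields
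\[
PY_{k+1}P=P\big(rB_kB_k^*+B_{k+1}B_{k+1}^*\big)P+O(\varepsilon_k).
\]
Put $\sigma_l=1+r+\dots+r^l$ and
\[
X=\sum_{k=0}^L(-1)^k\sigma_{L-k}Y_k\in\D,\qquad\varepsilon=\sum_{k<L}\sigma_{L-k-1}\varepsilon_k.
\]
Using $\sigma_l-r\sigma_{l-1}=1$ and the orthogonality of the ranges, we obtain
\[
PXP=P\Big(\sum_{k=0}^L(-1)^kB_kB_k^*\Big)P+O(\varepsilon),\qquad B_0^*XB_0=\sigma_L+O(\varepsilon).
\]
The alternating sum has norm $1$. Fix $r_0\in(r,\sqrt b)$. Then $\sigma_l=O(r_0^l)$, and
\[
\varepsilon\le\frac{C}{\sqrt M}\sum_{k<L}r_0^{L-k}\big(b^{k/2}+\sqrt{\log M}\big)\le\frac{C}{\sqrt M}\big(b^{L/2}+r_0^L\sqrt{\log M}\big)=O(1).
\]
So $\|PXP\|=O(1)$ and $\|X\|\ge\sigma_L-O(1)$. Finally, $\sigma_L=L+1\ge c\log n$ if $R=2$, and $\sigma_L\ge r^L\ge cn^\beta$ if $R>2$.
\end{proof}

\subsection{Optimality of the exponent for many blocks}

In this subsection $R>2$ is fixed, $N>R$ and $t_j=R/N$, so that all blocks have the same size $d$. We put $\delta=N^{-1/2}$ and $P^\circ=P-\tau\I$, and we denote the block diagonal part of a matrix $Y$ by $\Delta(Y)$. Constants may depend on $R$ but not on $N$, and $n$ is large in terms of $N$.

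We begin with a Hilbert--Schmidt estimate. The comparison with a decoupled Gaussian sum follows an idea of Pisier \cite{Pis2}.

\begin{lemma}\label{HS}
Let $\mathcal S=\{X\in\D:\tr X=0,\ \|X\|_2=1\}$. With high probability,
\[
\|\Delta(P^\circ)\|\le C\delta\qquad\text{and}\qquad\sup_{X\in\mathcal S}|\tr(PXPX)-\tau^2|\le C\delta.
\]
\end{lemma}

\begin{proof}
The first estimate is Lemma \ref{conc} with $p=x=d$, applied to each block. Put $\omega(T)=\sup_{X\in\mathcal S}|\tr(TXTX)|$. For $X\in\mathcal S$ we have
\[
\tr(PXPX)=\tau^2+2\tau\tr(\Delta(P^\circ)X^2)+\tr(P^\circ XP^\circ X),
\]
so it remains to bound $\omega(P^\circ)$. If we write $P=UP_0U^*$ with $P_0$ fixed and $U$ a uniform unitary, then $\omega(P^\circ)$ is a $4$-Lipschitz function of $U$. By concentration, it suffices to show $\E\,\omega(P^\circ)\le C\delta$.

Let $\Gamma$ be an $M\times M$ Gaussian matrix with entries of variance $1/M$, let $H=(\Gamma+\Gamma^*)/\sqrt2$, and let $H'$ be an independent copy of $H$. For $X\in\mathcal S$ we have $\E\tr(HXHX)=(\tr X)^2=0$. Moreover, the pair $(H\pm H')/\sqrt2$ has the same distribution as $(H,H')$. Hence, by Jensen's inequality,
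\begin{align*}
\E\,\omega(H)&\le\E\sup_{\mathcal S}|\tr(HXHX)-\tr(H'XH'X)|\\
&=2\,\E\sup_{\mathcal S}|\tr(HXH'X)|\le2\sqrt2\,\E\sup_{\mathcal S}|\tr(\Gamma XH'X)|.
\end{align*}
The last supremum is at most the norm of $X\mapsto\Delta(\Gamma XH')$ on block diagonal matrices with the norm $\|\cdot\|_2$. In terms of $d\times d$ blocks and $N\times N$ matrix units $e_{ij}$, this map is unitarily equivalent to
\[
\sum_{i,j}a_{ij}\otimes\sqrt N\,\Gamma_{ij},\qquad a_{ij}=\delta\,e_{ij}\otimes\overline{H'_{ij}}.
\]
Both $\sum a_{ij}^*a_{ij}$ and $\sum a_{ij}a_{ij}^*$ equal $\delta^2\,\overline{\Delta((H')^2)}$. Theorem \ref{HT} (b), applied conditionally on $H'$, gives $\E\,\omega(H)\le C\delta\,\E\|H'\|\le C\delta$.

Now realize $P=P_1$ as the spectral projection of $H$ for its $n$ largest eigenvalues, and put $P_2=\I-P$. Then $P$ is independent of the eigenvalues. Let $n_a$, $\mu_a$ and $\nu_a$ be the number, the mean and the variance of the eigenvalues belonging to $P_a$, and put $H_0=\mu_1P_1+\mu_2P_2$. Given $P$ and the eigenvalues, $H=H_0+H_1+H_2$, where $H_1,H_2$ are independent, uniformly rotated, traceless operators on $\Ran(P_1),\Ran(P_2)$. They have conditional mean zero. By the second moment formula for the unitary group, the conditional mean of $\Tr(H_aXH_aX)$ is
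\[
\frac{\nu_a}{n_a^2-1}\Big(n_a(\Tr P_aX)^2-\Tr(P_aXP_aX)\Big)\qquad(a=1,2).
\]
Here $n_a\ge cM$ and $\nu_a\le C\tr H^2$. For $X\in\mathcal S$ we also have $|\tr(P_aX)|=|\tr(\Delta(P^\circ)X)|\le\|\Delta(P^\circ)\|$. Another application of Jensen's inequality therefore gives
\[
\E\,\omega(H_0)\le\E\,\omega(H)+C\big(\E\|\Delta(P^\circ)\|^2+M^{-2}\big)\le C\delta.
\]
By the semicircle law, $\tau\mu_1+(1-\tau)\mu_2\to0$ and $\mu_1-\mu_2\to\kappa$ in probability, where $\kappa>0$ depends only on $R$. Thus $\|H_0-\kappa P^\circ\|\to0$ in probability. Since $\omega(P^\circ)\le1$, we conclude that $\E\,\omega(P^\circ)\le\kappa^{-2}\E\,\omega(H_0)+o(1)\le C\delta$.
\end{proof}

A Neumann series converts this into an estimate in operator norm.

\begin{proposition}\label{lower}
Let $R>2$ and $\varepsilon>0$. If $N\ge N_0(R,\varepsilon)$ and $t_j=R/N$ for all $j$, then $\gamma_P\ge n^{-(1+\varepsilon)\beta}$ with high probability.
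\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{HS}. Define maps on $\D$ by
\[
\Psi(X)=R^2\Delta(PXP)-X,\qquad\Theta(X)=\tr(X)\I,\qquad\Psi_0=\Psi-r\Theta.
\]
They are self-adjoint for the inner product $\tr(XY)$. We write $\|\cdot\|_{2\to2}$ and $\|\cdot\|_{\infty\to\infty}$ for their norms with respect to $\|\cdot\|_2$ and $\|\cdot\|$. We have $\Psi_0(\I)=O(\delta)$, and the quadratic form of $\Psi_0$ is $O(\delta)$ on $\mathcal S$. Hence
\begin{equation}\label{two}
\|\Psi_0\|_{2\to2}\le C_0\delta,
\end{equation}
and we take $N$ so large that $C_0\delta\le1/2$.

With $K=\Delta(P)=\tau\I+O(\delta)$ we can write
\[
\Psi(X)=(R^2KXK-X)+R^2\Delta\big((P-K)X(P-K)\big).
\]
The first term is $O(\delta\|X\|)$. The second is a positive map which sends $\I$ to $R^2(K-K^2)=r\I+O(\delta)$. So $\|\Psi\|_{\infty\to\infty}\le r+O(\delta)$. Furthermore, $\Psi_0\Theta(X)=\tr(X)\Psi_0(\I)$ and $\Theta\Psi_0(X)=\tr(\Psi_0(\I)X)\I$ are both $O(\delta\|X\|)$. For every fixed $p$, expanding $\Psi^p=(\Psi_0+r\Theta)^p$ therefore gives
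\[
\|\Psi_0^p\|_{\infty\to\infty}\le\|\Psi^p\|_{\infty\to\infty}+r^p+O_p(\delta)\le3r^p
\]
once $N$ is large. Fix $p$ such that $r_1=3^{1/p}r$ satisfies $\log r_1<(1+\varepsilon)\log r$. By \eqref{two} and $\|X\|_2\le\|X\|\le\sqrt M\|X\|_2$,
\[
\|\Psi_0^k\|_{\infty\to\infty}\le\min\{Cr_1^k,\ \sqrt M(C_0\delta)^k\}\qquad(k\ge0).
\]
We split the Neumann series at the first $k$ with $\sqrt M(C_0\delta)^k\le1$ and obtain
\[
\|(\mathrm{id}+\Psi_0)^{-1}\|_{\infty\to\infty}\le CM^{\beta'},\qquad\beta'=\frac{\log r_1}{\log N-2\log C_0}.
\]
For large $N$ we have $\beta'<(1+\varepsilon)\beta$.

Finally, $(\mathrm{id}+\Psi_0)X=R^2\Delta(PXP)-r\tr(X)\I$. The trace term is controlled by \eqref{two}, since
\begin{equation}\label{HSstable}
R^2\|PXP\|_2^2=\|X\|_2^2+r(\tr X)^2+\tr(\Psi_0(X)X)\ge\tfrac12\|X\|_2^2\ge\tfrac12(\tr X)^2.
\end{equation}
Thus $\|X\|\le CM^{\beta'}\|PXP\|$ for all $X\in\D$, and the claim follows for large $n$.
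\end{proof}

\section{Inheritance of the Parseval property}

We now return to fusion frame systems and to inequality \eqref{stab}.

\subsection{Random fusion frames}

The following is our main result. Since $M>n$, the subspaces in it almost surely form a fusion frame which is not a fusion Riesz basis.

\begin{theorem}\label{thm:random}
Let $N\ge3$, $t\in(0,1)^N$ and $R=\sum_jt_j>1$. Let $V=(V_j)_{j=1}^N$ consist of independent uniform subspaces of $\C^n$ with $\dim V_j=\lceil t_jn\rceil$. Then the following are equivalent.
\begin{itemize}
\item[(i)] There is $c>0$ such that $\gamma(V)\ge c$ with high probability.
\item[(ii)] $R<2$ and $t_i+t_j<1$ for all $i\ne j$.
\end{itemize}
If (ii) fails, then $\gamma(V)\to0$ in probability. Moreover, the following hold with high probability, where $C=C(t)$ and $\beta=\log(R-1)/\log(N-1)$.
\begin{itemize}
\item[(a)] If $R=2$, then $\gamma(V)\le C/\log n$.
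\item[(b)] If $R>2$, then $\gamma(V)\le Cn^{-\beta}$.
\item[(c)] If $R>2$, $\varepsilon>0$, $t_j=R/N$ for all $j$, and $N$ is large enough in terms of $R$ and $\varepsilon$, then $\gamma(V)\ge n^{-(1+\varepsilon)\beta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Realize $V_j=\Ran(G_j)$, where $G=[G_1,\dots,G_N]$ is an $n\times M$ Gaussian matrix with entries of variance $1/n$. The projection $P$ onto $\Ran(G^*)$ is uniform of rank $n$. Since $t_j<1<R$, with high probability all singular values of $G_1,\dots,G_N$ and $G^*$ lie in a fixed compact subset of $(0,\infty)$. The self-adjoint operators on $V_j$ are exactly the operators $G_jX_jG_j^*$ with $X_j$ self-adjoint. For $X=\bigoplus_jX_j$ we have
\[
\sum_jG_jX_jG_j^*=G(PXP)G^*.
\]
Hence $c\gamma_P\le\gamma(V)\le C\gamma_P$ with constants depending only on $t$. Now (a) and (b) follow from Proposition \ref{upper}, and (c) follows from Proposition \ref{lower} with $\varepsilon/2$ in place of $\varepsilon$.

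Next suppose that $t_i+t_j\ge1$ for some $i\ne j$, so that $d_i+d_j\ge n$. Realize $V_j$ as a uniform hyperplane in a uniform subspace $V_j'$ of dimension $d_j+1$. Before drawing the hyperplane, choose a unit vector $f\in V_i\cap V_j'$. Then $g=\pi_{V_j}f$ satisfies $\E\|f-g\|^2=1/(d_j+1)$. Taking $X_i=ff^*$, $X_j=-gg^*$ and all other blocks zero gives $\gamma(V)\le2\|f-g\|$. Together with (a) and (b), this shows that $\gamma(V)\to0$ in probability whenever (ii) fails.

It remains to prove (ii) $\Rightarrow$ (i). Let $(W_j)$ be one of the families from Proposition \ref{test}, with inclusions $\iota_j:W_j\to\C^m$. Choose positive integers $q,q_j$ such that $q_j/q>t_j$ and
\[
\rho=\Big\|\sum_j\frac{q_j}{q}\pi_{W_j}\Big\|<1.
\]
Put $d=\lfloor n/q\rfloor$. For large $n$ we have $d_j\le q_jd$. We may therefore realize $V_j$ as the span of the first $d_j$ columns of an $n\times q_jd$ Gaussian matrix $\widehat G_j$ with entries of variance $1/(qd)$, independently for each $j$. Let $G_j'$ consist of the first $qd$ rows of $\widehat G_j$. Cutting $G_j'$ into $d\times d$ blocks shows that the map
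\[
(x_j)_j\longmapsto\sum_j(G_j'\otimes\iota_j)x_j,\qquad x_j\in\C^{q_jd}\otimes W_j,
\]
has the form considered in Theorem \ref{HT}. Its coefficients $a_\nu$ are the operators $q^{-1/2}e_{kl}\otimes\iota_j$ acting on the $j$-th summand of $\bigoplus_j\C^{q_j}\otimes W_j$, where $e_{kl}$ runs through the $q\times q_j$ matrix units. They satisfy $\sum a_\nu^*a_\nu=\I$ and $\|\sum a_\nu a_\nu^*\|=\rho$. So, with high probability, $\|\widehat G_j\|\le C$ for all $j$, and for all $(x_j)$
\[
\Big\|\sum_j(\widehat G_j\otimes\iota_j)x_j\Big\|^2\ge\frac{(1-\sqrt\rho)^2}{2}\sum_j\|x_j\|^2\ge c\sum_j\|(\widehat G_j\otimes\iota_j)x_j\|^2.
\]
Thus $(V_j\otimes W_j)_j$ has a lower Riesz bound independent of $n$. There are only finitely many families, so Proposition \ref{test} yields (i).
\end{proof}

The instability in Theorem \ref{thm:random} is not forced by the dimensions alone, and it occurs even when the local frame operators are uniquely determined.

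\begin{example}\label{ex}
Let $k\ge3$, $2k\le N\le k^2$, $t_j=1/k$ and $n=kd$.

(a) Choose unit vectors $\psi_1,\dots,\psi_N$ spanning $\C^k$ such that the matrices $\psi_j\psi_j^*$ are linearly independent. Put $V_j=\C^d\otimes\psi_j$, as in \cite[Theorems 1 and 4]{HP}. An operator on $V_j$ has the form $Z_j\otimes\psi_j\psi_j^*$. Each $Z_j$ is a linear combination of the $d\times d$ blocks of $\sum_iZ_i\otimes\psi_i\psi_i^*$, with coefficients independent of $d$. Hence $\gamma(V)\ge c>0$ for all $d$.

(b) Injectivity of $X\mapsto GXG^*$ on $\D$ is equivalent to the nonvanishing of a real polynomial in the real and imaginary parts of the entries of $G$. By (a), this polynomial is not zero. So random subspaces of the same dimensions satisfy $\gamma(V)>0$ almost surely, although $\gamma(V)\to0$ in probability.

For instance, take nine random subspaces of dimension $n/3$. Almost surely, $S_{v\varphi}=S_V$ forces Parseval local frames. Yet with high probability there are local frames with
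\[
\max_j\|S_{\varphi^{(j)}}-\I_{V_j}\|=\tfrac12\qquad\text{and}\qquad\|S_{v\varphi}-S_V\|\le Cn^{-1/3}.
\]
\end{example}

\begin{remark}
In the setting of Theorem \ref{thm:random} (c), inequality \eqref{HSstable} shows that the Hilbert--Schmidt analogue of $\gamma(V)$ stays bounded away from zero. So the decay there is a feature of the operator norm. We have not proved a matching lower bound for $R=2$, nor determined the exact exponent for fixed $N$.
\end{remark}

\subsection{An explicit family in infinite dimension}

Let $(e_w)$ be an orthonormal basis of $\Hi$ indexed by the finite words in the letters $1,\dots,N$, and let $\Omega$ be the basis vector of the empty word. The operators $\ell_je_w=e_{jw}$ are isometries with mutually orthogonal ranges, all orthogonal to $\Omega$. Put
\begin{equation}\label{tree}
G_j=\ell_j+\sqrt{t_j}\,\I,\qquad V_j=\Ran(G_j)=\overline{\operatorname{span}}\{e_{jw}+\sqrt{t_j}\,e_w\}_w.
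\end{equation}
The range is closed because $G_j$ is bounded from below by $1-\sqrt{t_j}$. The operators $G_jG_j^*$ form the usual Fock space model of the large $n$ limit of independent Wishart matrices of relative ranks $t_j$ \cite{NS}. This motivates the definition, but we do not use it.

\begin{theorem}\label{thm:tree}
Let $N\ge3$ and $t\in(0,1)^N$, with $R=\sum_jt_j>1$ and $t_i+t_j<1$ for $i\ne j$. Then \eqref{tree} defines a fusion frame $V$ which is not a fusion Riesz basis, and the following are equivalent.
\begin{itemize}
\item[(i)] $R<2$.
\item[(ii)] $\gamma(V)>0$.
\item[(iii)] Every fusion frame system on $V$ with $S_{v\varphi}=S_V$ has Parseval local frames.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a real orthogonal matrix $(o_{aj})$, with $0\le a\le N-1$ and $1\le j\le N$, such that $o_{0j}=\sqrt{t_j/R}$. The operators $h_a=\sum_jo_{aj}\ell_j$ are again isometries with mutually orthogonal ranges, and
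\begin{equation}\label{rot}
\sum_jo_{0j}G_j=h_0+\sqrt R\,\I,\qquad\sum_jo_{aj}G_j=h_a\quad(a\ge1).
\end{equation}
Since $R>1$, the first operator has the inverse
\[
T=\sum_{k\ge0}(-1)^kR^{-(k+1)/2}h_0^k.
\]
Hence $V_1+\dots+V_N=\Hi$, so $V$ is a fusion frame. The vectors $x_j=o_{1j}\Omega-o_{0j}Th_1\Omega$ are not all zero and satisfy $\sum_jG_jx_j=0$. So $V$ is not a fusion Riesz basis.

(i) $\Rightarrow$ (ii): Let $W_j\subseteq\C^m$ satisfy $\rho=\|\sum t_j\pi_{W_j}\|<1$, and let $x_j\in\Hi\otimes W_j$. Then
\[
\Big\|\sum_j(G_j\otimes\I)x_j\Big\|\ge\Big\|\sum_j(\ell_j\otimes\I)x_j\Big\|-\Big\|\sum_j\sqrt{t_j}\,x_j\Big\|\ge(1-\sqrt\rho)\Big(\sum_j\|x_j\|^2\Big)^{1/2}.
\]
As $\|G_j\|\le2$, the family $(V_j\otimes W_j)_j$ has lower Riesz bound $(1-\sqrt\rho)^2/4$. Now apply Proposition \ref{test}.

(ii) $\Rightarrow$ (iii): This follows from \eqref{stab}.

(iii) $\Rightarrow$ (i): Suppose $R\ge2$ and put $\theta=1/(R-1)\le1$. The isometries $h_0^kh_a$ with $k\ge0$ and $a\ge1$ have mutually orthogonal ranges, and $\sum_{k\ge0}R^{-k-1}=\theta$. Therefore
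\[
s_a=\theta^{-1/2}Th_a\qquad(1\le a\le N-1)
\]
are isometries with mutually orthogonal ranges, all orthogonal to $\Omega$. Put $\phi(Z)=\sum_as_aZs_a^*$. By \eqref{rot}, every $Z\in\mathcal B(\Hi)$ satisfies
\begin{equation}\label{endo}
T\Big(\sum_jG_jZG_j^*\Big)T^*=Z+\theta\phi(Z).
\end{equation}
The spaces $\mathcal L_0=\C\Omega$ and $\mathcal L_k=\operatorname{span}\{s_{a_1}\cdots s_{a_k}\Omega\}$, $k\ge1$, are mutually orthogonal. Again by \eqref{rot},
\[
\zeta:=TG_1\Omega=o_{01}\Omega+\theta^{1/2}\sum_{a\ge1}o_{a1}s_a\Omega\in\mathcal L_0\oplus\mathcal L_1.
\]
Hence $\phi^k(\zeta\zeta^*)$ is an operator of norm $\|\zeta\|^2$ on $\mathcal L_k\oplus\mathcal L_{k+1}$. In the series
\[
Z=\sum_{k\ge0}(-\theta)^k\phi^k(\zeta\zeta^*),
\]
the even terms act on mutually orthogonal subspaces, and so do the odd terms. Since $\theta\le1$, the series converges strongly to a bounded self-adjoint operator. It satisfies $Z+\theta\phi(Z)=\zeta\zeta^*$, and in particular $Z\ne0$. By \eqref{endo}, $\sum_jG_jZG_j^*=G_1\Omega\Omega^*G_1^*$. So the self-adjoint operators
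\[
X_1=G_1(Z-\Omega\Omega^*)G_1^*,\qquad X_j=G_jZG_j^*\quad(j\ge2)
\]
on $V_1,\dots,V_N$ have sum zero, and $X_2\ne0$. For small $\varepsilon>0$, choose local frames with frame operators $\I_{V_j}+\varepsilon X_j$. Then $S_{v\varphi}=S_V$ by \eqref{diff}, but $\varphi^{(2)}$ is not Parseval.
\end{proof}

\end{document}
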